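# Reprise: An Exact Recomputation Threshold for Obliviously Scheduled Temporal Message Passing on Two Drifting Communities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal graph neural networks (T-GNNs) save work by reusing stale embeddings. Existing guarantees compare a cached network with its uncached counterpart, but do not say how much recomputation a prediction task requires. We determine this amount for a sparse block model with two symmetric drifting communities and signal-to-noise ratio $\lambda$. Suppose each interaction may be processed $R$ times within a bounded horizon, on a schedule that is oblivious to other interactions and to node states. Then the threshold for tracking the communities is exactly
$$\lambda=1+1/R.$$
Below it, every message-passing architecture fails, whatever its width. Above it, our algorithm Reprise succeeds from an uninformed start with two cached scalars per interaction. More generally, an interaction processed $r$ times contributes at best a fraction $r/(r+1)$ of its signal, and this fraction is attained. For causal schedules that inspect a fixed-radius neighborhood, the best threshold is still $1+\Theta(1/R)$. As a consequence, standard memory-based T-GNNs with fixed parameters, most-recent-neighbor sampling and any fixed depth fail whenever $\lambda<2$, while one well-timed replay per interaction succeeds for $\lambda>3/2$.

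## 1 INTRODUCTION

Social networks and recommender systems produce streams of interactions among entities whose preferences change. T-GNNs such as JODIE [3] and TGN [2] summarize a stream in node states, which they update when an interaction arrives. What an interaction delivered then goes stale, because its other endpoint keeps learning.

Caerus [1] puts this tension at the center of T-GNN design. It replaces recursive aggregation, which costs $k^D$ at fan-out $k$ and depth $D$, by cached embeddings. It plans recomputation in advance and tests the result on a block model with migrating nodes, among other data. Its underlying question is how little recomputation suffices for prediction. Three gaps stand in the way of an answer.

- **Assumed freshness.** The approximation theorem of [1] takes a bound on staleness as a hypothesis.
- **A weak reference point.** Closeness to an uncached T-GNN is useful only if that T-GNN can solve the task.
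- **No lower bound.** An upper bound for one architecture does not say whether wider states could replace recomputation.

In this work, we close these gaps for two drifting communities. We normalize $\lambda$ so that $\lambda=1$ is the detectability limit predicted by Ghasemian et al. [4] for unrestricted offline inference. Our contributions are as follows.

- We prove that the threshold under oblivious, bounded-horizon schedules is exactly $1+1/R$. We also give the exact threshold when different kinds of interactions receive different budgets (Theorem 3).
- The lower bound allows unbounded states and messages, knowledge of the initial communities, and a read-out of depth $(\log n)^{a}$ for any $a<1$. It rests on an energy inequality for time-respecting paths.
- Reprise attains the threshold with explicit replay ages, needs no initial information, and uses expected work per interaction that does not grow with the number of nodes $n$.
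- For causal schedules of any fixed radius, $\Theta(1/\varepsilon)$ processings per interaction are necessary and sufficient at $\lambda=1+\varepsilon$ as $\varepsilon\to0$ (Theorem 4).

Section 2 defines the model and Section 3 presents Reprise. Section 4 states the thresholds and proves the lower bounds. Section 5 analyzes Reprise. Sections 6–8 give consequences, related work and conclusions.

## 2 BACKGROUND

Constants $c,C>0$ may depend on fixed parameters, but never on $n$ or on the current time.

### 2.1 Dynamic Graphs

**Definition 1 (Drifting stream).** *Each of $n$ nodes has a hidden label $\sigma_u(t)\in\{\pm1\}$. Labels are independent, start uniform, and flip at rate $1/4$, so that $\mathbb E\,\sigma_u(s)\sigma_u(t)=e^{-|t-s|/2}$. Each edge feature $y$ in a finite set has parameters $d_y>0$ and $\theta_y\in(-1,1)$. Given the labels, each pair $\{u,v\}$ produces events with feature $y$ as an independent Poisson process of rate*
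$$\frac{d_y}{n}\bigl(1+\theta_y\sigma_u(t)\sigma_v(t)\bigr).$$

Put $\lambda_y=2d_y\theta_y^2$ and $\lambda=\sum_y\lambda_y$. A single feature gives the continuous-time dynamic stochastic block model.

Predictions $\hat\sigma_u(t)\in[-1,1]$ have *overlap*
$$Q_t=\Bigl|\frac1n\sum_u\sigma_u(t)\hat\sigma_u(t)\Bigr|.$$
Event rates are affine in $\sigma_u\sigma_v$, so link prediction amounts to predicting this product.

### 2.2 T-GNNs with Replay

A *plan* assigns to each event $e$, with timestamp $\tau_e$, a finite set of *processing times* $S_e\subset[\tau_e,\tau_e+A]$. The horizon $A$ is an arbitrary constant. Each event carries an independent random seed.

- A plan is *oblivious with budgets $(R_y)$* if $S_e$ depends only on the timestamp, feature and seed of $e$, and $\mathbb E|S_e|\le R_y$ for every timestamp and feature $y$.
- A plan has *radius $\rho$ and cap $R$* if $|S_e|\le R$ and $S_e$ depends only on the events within $\rho$ steps of $e$. A step moves to an event that shares a node with the current one and has timestamp within $A$ of $\tau_e$. The plan sees this neighborhood up to isomorphism, with timestamps, features and seeds. It must be causal: decisions up to time $s$ use only events up to time $s$.

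For oblivious plans we write $\rho=0$ and $R=\max_yR_y$. Throughout, $g=2\rho+1$.

**Definition 2 (Replay network).** *Each node holds a state of unrestricted size, records its own events, and has a clock and private randomness. At each $s\in S_e$, the endpoints of $e$ exchange arbitrary functions of their states just before $s$. There is no other communication. A read-out of range $L$ for node $u$ at time $t$ may use the state histories up to $t$ of all nodes within $L$ hops of $u$ in the graph of events from $[t-L,t]$. Read-outs do not change states.*

The state update of [1, Eq. 5] is the plan $S_e=\{\tau_e\}$. Its aggregation layers form a read-out (Corollary 9).

### 2.3 Trees and Chains

**Candidates.** We can generate the stream in two steps. First, each pair receives *candidates* of feature $y$ at rate $2d_y/n$, independently of the labels. Second, a candidate is accepted as an event with probability $(1+\theta_y\sigma_u\sigma_v)/2$. Its *mark* records the outcome and has likelihood $(1+\vartheta\sigma_u\sigma_v)/2$, where $\vartheta=\pm\theta_y$.

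Suppose a set of candidates forms a forest. Flipping all label trajectories on one side of a candidate shows that their marks are independent fair coins.

Now condition on these marks and join the timelines of the nodes at the candidates' timestamps. On any subtree, the labels form a *broadcast*: a uniform sign propagated by independent flips. The correlation is $e^{-h/2}$ along a time interval of length $h$, and $\vartheta$ across a candidate. For a path from $u$ to $w$ with timestamps $\tau_1,\dots,\tau_\ell\in[0,T]$, the squared correlation of $\sigma_u(T)$ and $\sigma_w(0)$ is therefore the path's *weight*
$$\prod_{i=1}^{\ell}\theta_{y_i}^2\cdot\exp\Bigl(-\sum_{i=0}^{\ell}|\tau_i-\tau_{i+1}|\Bigr),\qquad \tau_0=T,\quad\tau_{\ell+1}=0.\tag{1}$$

The next bound goes back to Evans, Kenyon, Peres and Schulman [7].

**Lemma 1.** *In a broadcast with root $o$ and a finite observed set $B$,*
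$$\mathbb E\bigl[\mathbb E[\sigma_o\mid\sigma_B]^2\bigr]\le\sum_{w\in B}(\mathbb E\,\sigma_o\sigma_w)^2 .$$

*Proof.* Crossing an edge multiplies a posterior mean by that edge's correlation. Two branches with posterior means $M_1,M_2$ combine to $(M_1+M_2)/(1+M_1M_2)$. Their joint law has density $1+M_1M_2$ with respect to the product of their symmetric marginals. Averaging over signs, with $a=|M_1|$ and $b=|M_2|$, the combined second moment is the mean of
$$\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le a^2+b^2.$$
The case $a=b=1$ is immediate. Induct on the tree. □

**The Poisson tree.** In the Poisson tree on a time interval $J$, each node has candidates at rates $2d_y$. They lead to new children and have fair marks. The usual breadth-first exploration couples the radius-$\ell$ candidate balls of one or two nodes to independent Poisson trees. The coupling fails with probability at most $(C(1+|J|))^{2\ell+2}/n$.

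We compute expected path sums by the Mecke formula: integrate over a planted path, and attach an independent Poisson tree to each of its nodes.

**Chains.** A *chain* is a self-avoiding path of events $e_1,\dots,e_\ell$ that admits processing times
$$T\ge s_1>\dots>s_\ell>0,\qquad s_i\in S_{e_i}.$$
During $(0,T]$, information reaches a node only along chains starting at that node.

Cut a planted path into *blocks* of $g$ consecutive events. The schedule of a block's middle event depends only on the block and on the trees attached to its interior nodes. If the planted events are i.i.d., these schedules are thus i.i.d. By symmetry, $m$ of them admit a strictly decreasing selection with probability at most $R^m/m!$. Hence, in the Poisson tree,
$$\mathbb E\,\#\{\text{chains of length }\ell\}\le (C|J|)^\ell R^m/m!,\qquad m=\lfloor\ell/g\rfloor.\tag{2}$$
For oblivious plans, the same calculation applies in the finite graph, to chains of candidates, and with time reversed.

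## 3 THE REPRISE FRAMEWORK

Fix integer budgets $R_y\ge0$ and define the *effective signal*
$$\Lambda=\sum_y\lambda_y\,\frac{R_y}{R_y+1}.\tag{3}$$
Assume $\Lambda>0$. Reprise ignores features with $\lambda_yR_y=0$, so in Sections 3 and 5 only the remaining features occur.

### 3.1 Caching and Replaying Messages

Each node holds a bit $b_u\in\{\pm1\}$, which is initially arbitrary. Time is divided into cycles of length $1+T$, where $T$ is a large constant. Fix any feature $y_0$. The replay ages $a_{y,i}$ are defined in Section 3.2.

> **Algorithm 1: One cycle of Reprise**
>
> **Balance (length 1).** Process each $y_0$-event once, on arrival. Pair its endpoints if it is the first $y_0$-event of the stage for both. At the end of the stage, paired nodes with opposite bits keep them. All other nodes draw fresh fair bits.
>
> **Propagate (local time $[0,T]$).** Use only events of this stage. For each event $e\ni u$, node $u$ caches a scalar $m_{e\to u}$, initially zero. Define
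> $$Z_u(\tau)=e^{-\tau/2}b_u+\sum_{e\ni u}e^{-|\tau-\tau_e|/2}\,m_{e\to u}.$$
> Process $e=\{u,v\}$, of feature $y$, at each time $\tau_e+a_{y,i}\le T$ with $1\le i\le R_y$. To process it, set simultaneously
> $$m_{e\to u}\leftarrow\theta_y\bigl(Z_v(\tau_e)-m_{e\to v}\bigr),\qquad m_{e\to v}\leftarrow\theta_y\bigl(Z_u(\tau_e)-m_{e\to u}\bigr).$$
> At time $T$, independently redraw each $b_u$ with mean $\frac12\operatorname{sign}Z_u(T)$, and clear the cache. This bit is the prediction until the next cycle ends.

The message update is linearized, non-backtracking belief propagation [4, 9]. The new ingredient is its schedule. The balance stage prevents all bits from drifting to a common value.

**Time Complexity.** The value $Z_u(\tau)$ is determined by a prefix sum of $e^{\tau_e/2}m_{e\to u}$ and a suffix sum of $e^{-\tau_e/2}m_{e\to u}$. With search trees, an event costs $O\bigl(R\log(2+T\sum_yd_y)\bigr)$ expected arithmetic operations. The expected memory is $O(n)$ scalars.

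### 3.2 Equal-Increment Replay Ages

One identity drives both the algorithm and the lower bound. For $0=z_0\le z_1\le\dots\le z_{r+1}$,
$$2\sum_{i=1}^r z_i(z_{i+1}-z_i)=z_{r+1}^2-\sum_{i=0}^r(z_{i+1}-z_i)^2\le\frac r{r+1}\,z_{r+1}^2.\tag{4}$$
By Cauchy–Schwarz, equality holds exactly when all increments are equal. Reprise accordingly processes an event each time the signal available to it has grown by one equal share.

For $0\le z<1$, put
$$\omega(z)=\frac1\Lambda\sum_y\lambda_y\frac{\lfloor(R_y+1)z\rfloor}{R_y+1},\qquad P(z)=z^2-2\int_0^z\omega .$$
With $z_*=\min_y 1/(R_y+1)$, define
$$a_{y,i}=\int_{z_*}^{i/(R_y+1)}\frac{dz}{\sqrt{P(z)}},\qquad 1\le i\le R_y.\tag{5}$$

A *type* is a pair $k=(y,i)$. Write $a_k=a_{y,i}$ and $I_k=[a_{y,i},a_{y,i+1})$, where $a_{y,R_y+1}=\infty$. For $\alpha\ge0$ and $k'=(y',i')$, let
$$M(\alpha)_{kk'}=\frac{\lambda_{y'}}2\int_{I_{k'}}e^{-|a_k-a|-\alpha(a-a_{k'})}\,da .$$

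**Lemma 2.** *The ages (5) are finite, the smallest is $0$, and $M(0)$ has Perron eigenvalue $\Lambda$.*

*Proof.* For each feature, apply (4) with $r=R_y$ and $z_i=\min\{z,i/(R_y+1)\}$. For $0<z<1$ the increments are unequal, so $P(z)>0$. At $z=1$ they are equal, so $P(1)=0$. Near $1$ we have $\omega=1$, and hence $P(z)=(1-z)^2$.

It follows that $\Phi'=\sqrt{P(\Phi)}$ with $\Phi(0)=z_*$ defines an increasing bijection $\Phi:[0,\infty)\to[z_*,1)$. It satisfies $\Phi(a_{y,i})=i/(R_y+1)$.

Since $\omega=0$ below $z_*$, we have $\Phi'(0)=\Phi(0)$. Also, $\Phi''=\Phi-\omega(\Phi)$ almost everywhere. The function
$$a\mapsto\frac12\int_0^\infty e^{-|a-a'|}\,\omega(\Phi(a'))\,da'$$
is bounded and satisfies the same linear equation and boundary condition. Its difference from $\Phi$ has the form $c_1e^a+c_2e^{-a}$. Boundedness gives $c_1=0$, and the boundary condition gives $c_2=0$.

Evaluating at the ages shows that the positive vector $\bigl(i/(R_y+1)\bigr)_{(y,i)}$ is an eigenvector of $M(0)$ with eigenvalue $\Lambda$. □

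## 4 T-GNNS UNDER A REPLAY BUDGET

### 4.1 The Thresholds

**Theorem 3.** *Fix a drifting stream and integer budgets $(R_y)$, and let $\Lambda$ be given by (3).*

*(a) Suppose $\Lambda<1$. Consider any replay network with an oblivious plan within these budgets and read-out range $L\le(\log n)^a$, where $a<1$. Then*
$$\sup_{t\ge\log n}\mathbb E\,Q_t\to0 .$$
*Moreover, $\mathbb E[\sigma_u(t)\sigma_v(t)X]\to0$ uniformly over $t\ge\log n$, pairs $u\ne v$, and predictors $X\in[-1,1]$ computed from their two read-outs. This holds even if the initial states contain all labels at time $0$.*

*(b) Suppose $\Lambda>1$ and $T$ is a sufficiently large constant. Reprise has an oblivious plan within these budgets and read-out range $0$. From arbitrary initial bits, it satisfies*
$$\inf_{t\ge C\log n}\Pr(Q_t\ge c)\to1$$
*for some constants $c,C>0$.*

When all budgets equal $R\ge1$, the threshold is $\lambda=1+1/R$.

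**Theorem 4.** *Let $c_\rho=\binom{4\rho}{2\rho}4^{-2\rho}$. For plans of radius $\rho$ and cap $R$, the conclusions of Theorem 3(a) hold for $a<1/(2\rho+1)$ whenever*
$$\lambda^{2\rho+1}\Bigl(1-\frac{c_\rho}{R+1}\Bigr)<1.$$
*In particular, they hold if $\lambda\le1+\dfrac{c_\rho}{(2\rho+1)(R+1)}$.*

This section proves the two lower bounds. Section 5 proves Theorem 3(b).

### 4.2 From Prediction to Path Weights

Taking $X=\hat\sigma_u\hat\sigma_v$ and expanding $Q_t^2$ shows that it suffices to bound pair predictors.

We may assume $a>0$. Choose $a'$ and $a''$ with $a<a'<a''/g<1/g$, and put
$$T=(\log n)^{a'},\qquad \ell=\lceil(\log n)^{a''}\rceil .$$
This $T$ is unrelated to the stage length of Reprise. Shift time so that the prediction is made at time $T$, and work on $J=[-2A,T]$. Call a candidate *new* if its timestamp is positive.

In the Poisson tree on $J$, let $W$ be the total weight of the paths of new candidates from the root that have the following form: at most $L$ events, then a chain, then at most $\rho+1$ candidates. Any of the three parts may be empty.

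**Lemma 5.** $\bigl|\mathbb E[\sigma_u(T)\sigma_v(T)X]\bigr|\le\sqrt{\mathbb EW}+o(1)$, *uniformly over networks and prediction times.*

*Proof.* Reveal all candidates without their marks, all seeds, and all private randomness. Also reveal all labels and marks up to time $0$. By causality, this determines every state at time $0$.

Call a path of events from $u$ or $v$ *admissible* if it consists of at most $L$ steps, a chain, and at most $\rho$ further steps. Let $U$ be the set of endpoints of admissible paths. Reveal the marks of all candidates in $J$ that are incident to $U$.

This can be done by exploration, because the processing times at a node are determined by the marks at nodes within distance $\rho$ of it. The revealed data determine $X$. Each choice of which mark to reveal depends only on earlier data. The posterior on $[0,T]$ is therefore the law of independent label processes started at $\sigma(0)$, reweighted by
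$$\prod_{e=\{w,w'\}\text{ new and revealed}}\bigl(1+\vartheta_e\,\sigma_w(\tau_e)\sigma_{w'}(\tau_e)\bigr).$$

Let $\mathcal E$ be the event that the radius-$2\ell$ candidate balls of $u$ and $v$ are disjoint trees, and that no admissible path uses a chain of length $\ell$. The tree coupling fails with probability $n^{-1+o(1)}$. By (2), a long chain occurs with probability at most
$$(CT)^{L+g+1}\bigl(CT^g/m\bigr)^m,\qquad m=\lfloor\ell/g\rfloor .$$
This tends to zero, because $T^g=o(m)$ and $L\log T=o(m)$. Thus $\Pr(\mathcal E)\to1$.

The revealed data determine whether $\mathcal E$ holds. On $\mathcal E$, the posterior mean of $\sigma_u(T)\sigma_v(T)$ factors as $M_uM_v$. Here $M_u$ is the broadcast posterior mean on the component of $u$ among the new revealed candidates, given that component's labels at time $0$.

Now condition only on the candidates, the seeds, and the marks in the two balls. By Section 2.3, the labels on this component form a broadcast. Lemma 1 bounds the conditional mean of $M_u^2$ by the total weight of the paths from $u$ in the component.

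Prefixes of admissible paths are admissible. Each path in the component is therefore an admissible path followed by at most one candidate, and so is counted in $W$. Hence $\mathbb E[M_u^2\mathbf 1_{\mathcal E}]\le\mathbb EW+o(1)$. Cauchy–Schwarz finishes the proof. □

### 4.3 Proof of Optimality

We prove Theorem 3(a). Fix $\gamma\in(\Lambda,1)$. Define the *$\gamma$-weight* of a path by multiplying the exponent in (1) by $\gamma$. The sum in that exponent is at least $T$, so
$$\text{weight}\le e^{-(1-\gamma)T}\cdot\gamma\text{-weight}.\tag{6}$$

Let $K$ be the operator on $L^2[0,T]$ with kernel $\frac12e^{-\gamma|\tau-\tau'|}$. The kernel's Fourier transform is $\gamma/(\gamma^2+\xi^2)$, so $0\preceq K\preceq\gamma^{-1}$. In particular,
$$\|Kx\|^2\le\gamma^{-1}\langle x,Kx\rangle.\tag{7}$$

In expectation, a step along an event acts as $\lambda K$, and a step along a candidate acts as $2\lambda K$. Call a path of at most $3\rho+1$ candidates a *tail*. The tails from a node entered at time $\tau$ have expected total $\gamma$-weight $f(\tau)$, where
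$$f=\sum_{j=0}^{3\rho+1}(2\lambda K)^jf_0,\qquad f_0(\tau)=e^{-\gamma\tau}.$$
Note that $\|f\|\le C$, independently of $T$.

Let $F_s(\tau)$ be the corresponding expected total for a chain with $s_1\le s$ followed by a tail. A path is counted once for each split into these two parts. By (2), $F_s$ is bounded, and it is nondecreasing in $s$.

To decide whether a path is a chain, it is optimal to use the latest available processing time at every step. Therefore
$$F_s=f+Kx_s,\qquad x_s(\tau)=\sum_y\lambda_y\,\mathbb E\bigl[F_{p-}(\tau)\bigr].\tag{8}$$
Here $p$ is the last processing time up to $s$ of an event with timestamp $\tau$ and feature $y$, and $F_{p-}$ is the left limit. The term is zero if there is no such time.

**Lemma 6 (Energy inequality).** $\langle x_T,Kx_T\rangle\le\Lambda\|F_T\|^2$.

*Proof.* For $s'<s$, symmetry of $K$ and monotonicity give
$$\langle x_s,Kx_s\rangle-\langle x_{s'},Kx_{s'}\rangle=\langle x_s+x_{s'},F_s-F_{s'}\rangle\le2\langle x_s,F_s-F_{s'}\rangle .$$
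Sum this over a partition of $[0,T]$. Since $x_0=0$ almost everywhere, the left side sums to $\langle x_T,Kx_T\rangle$.

On the right side, fix $\tau$, $y$, and the processing times $p_1<\dots<p_r$ in $(0,T]$. Put $z_i=F_{p_i-}(\tau)$ and $z_{r+1}=F_T(\tau)$. As the mesh tends to zero, their contribution tends to
$$2\sum_{i=1}^rz_i(z_{i+1}-z_i).$$
The contribution is always at most $2F_T(\tau)^2$, so dominated convergence applies. By (4),
$$\langle x_T,Kx_T\rangle\le\sum_y\lambda_y\int_0^T\mathbb E\Bigl[\frac r{r+1}\Bigr]F_T(\tau)^2\,d\tau .$$
Finally, $\mathbb E[r/(r+1)]\le R_y/(R_y+1)$ by Jensen's inequality. □

Combining (7), (8) and Lemma 6 gives
$$\|F_T-f\|\le\sqrt{\Lambda/\gamma}\,\|F_T\|.$$
Since $\Lambda<\gamma$, we obtain $\|F_T\|\le C$, independently of $T$ and of the plan.

Every nonnegative mixture $H$ of the functions $e^{-\gamma|\cdot-\tau''|}$ satisfies
$$H(\tau')\ge e^{-\gamma|\tau-\tau'|}H(\tau).\tag{9}$$
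This applies to $F_T$, so $\|F_T\|_\infty\le C$ as well. Adding the first $L$ steps and using (6),
$$\mathbb EW\le e^{-(1-\gamma)T}\sum_{j\le L}\bigl((\lambda K)^jF_T\bigr)(T)\le C^{L+1}e^{-(1-\gamma)T}.\tag{10}$$
This tends to zero because $L=o(T)$. Lemma 5 now proves Theorem 3(a). □

### 4.4 Plans That Inspect the Graph

We prove Theorem 4. Choose $\gamma<1$ such that
$$\eta:=(\lambda/\gamma)^g\bigl(1-c_\rho/(R+1)\bigr)<1 .$$
Cut each chain into blocks and move the remaining events, fewer than $g$, into the tail. Require decreasing processing times only for the middle events of the blocks. This can only increase the path sum. Define $F_s$ for these relaxed chains. It is bounded by the calculation behind (2).

Give a block the density
$$\prod_{i=1}^g\lambda_{y_i}\prod_{i=1}^{g-1}K(\tau_i,\tau_{i+1}).$$
Let $\mathcal B(d\tau,d\tau',dS)$ be the induced measure on its first timestamp, its last timestamp, and the schedule of its middle event. Reversing the block shows that $\mathcal B$ is symmetric in $\tau$ and $\tau'$. Independence between blocks gives
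$$F_s=f+Kx_s,\qquad x_s(\tau)\,d\tau=\int F_{p-}(\tau')\,\mathcal B(d\tau,d\tau',dS).$$

Repeat the proof of Lemma 6. Write $z_i$ and $z_i'$ for the values at $\tau$ and $\tau'$, with $z_0=z_0'=0$, and write $\Delta_i,\Delta_i'$ for their increments. By symmetry and telescoping,
$$\langle x_T,Kx_T\rangle\le2\int\sum_{i=1}^r z_i'\Delta_i\,d\mathcal B=\int\Bigl(F_T(\tau)F_T(\tau')-\sum_{i=0}^r\Delta_i\Delta_i'\Bigr)d\mathcal B .$$

For fixed $S$, each increment satisfies (9). With $\kappa=e^{-\gamma|\tau-\tau'|}$, this gives
$$\sum_i\Delta_i\Delta_i'\ge\kappa\sum_i\Delta_i^2\ge\frac{\kappa F_T(\tau)^2}{R+1}.$$
The same bound holds with $\tau'$ in place of $\tau$. Taking the geometric mean of the two bounds,
$$\langle x_T,Kx_T\rangle\le\lambda^g\iint F_T(\tau)F_T(\tau')\Bigl(1-\frac{\kappa}{R+1}\Bigr)K^{g-1}(\tau,d\tau')\,d\tau .$$

Enlarge $K^{g-1}$ to the convolution power on the whole line. The row integrals of the resulting symmetric kernel equal
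$$\lambda^g\gamma^{1-g}\Bigl(1-\frac{\mathbb E\,e^{-|Y|}}{R+1}\Bigr),$$
where $Y$ is a sum of $2\rho$ independent standard Laplace variables. Fourier inversion gives
$$\mathbb E\,e^{-|Y|}=\frac1\pi\int_{\mathbb R}(1+\xi^2)^{-g}\,d\xi=c_\rho .$$
The Schur test and (7) now yield $\|F_T-f\|^2\le\eta\|F_T\|^2$. Thus (10) holds again, and Lemma 5 applies. The last claim of the theorem follows from $(1+x/g)^g(1-x)<1$ for $0<x\le1$. □

## 5 THEORETICAL ANALYSIS OF REPRISE

Assume $\Lambda>1$. We first show that a long propagation stage amplifies weak information. We then show that random fluctuations suffice to start the process.

### 5.1 Amplification Guarantee

On the Poisson tree, the final field at the root is $Z=\sum_wc_wb_w$, where $w$ ranges over the endpoints of chains, including the root itself. The coefficient $c_w$ is the broadcast correlation between the root's label at time $T$ and $\sigma_w(0)$. Put $V_T=\sum_wc_w^2$.

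The *cone* of a node is the set of endpoints of its candidate chains. For fixed $T$, its size $N$ has bounded second moment, both in the tree and in the finite graph. Indeed, the size of a radius-$\ell$ ball has fourth moment at most $C^\ell$. Splitting by the length of the longest chain, (2) and Cauchy–Schwarz give
$$\mathbb EN^2\le\sum_\ell C^\ell/\sqrt{\ell!}<\infty.\tag{11}$$
The same bound holds for the number of nodes whose cones contain a given node.

**Lemma 7.** $\mathbb E\sqrt{V_T}\to\infty$ *as* $T\to\infty$.

*Proof.* Constants in this proof do not depend on $T$. Consider a processing of type $k$ at time $p\ge a_k$. Let $V_k(p)$ be the sum of squared coefficients in the sender's field, excluding the receiver's branch. Then
$$V_k(p)=e^{-(p-a_k)}+\sum_{e}\theta_{y'}^2\,e^{-|a_k-a|}\,V^{(e)}_{k'}(p-a+a_{k'}).\tag{12}$$
The sum ranges over the sender's other events that have already been processed. Such an event has feature $y'$, age $a\le p$, and the type $k'=(y',i')$ for which $a\in I_{k'}$. The variables $V^{(e)}$ come from independent subtrees. For a type with $a_k=0$, the variable $V_k(T)$ has the law of $V_T$.

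Define the positive operator
$$(\mathcal T\phi)_k(p)=\sum_{k'}\frac{\lambda_{y'}}2\int_{I_{k'}\cap[0,p]}e^{-|a_k-a|}\,\phi_{k'}(p-a+a_{k'})\,da .$$
It is a Volterra operator with bounded kernel. For locally bounded $\chi$, the equation $\phi=\chi+\mathcal T\phi$ therefore has the unique locally bounded solution $\sum_j\mathcal T^j\chi$. By (12), the mean $\mu=\mathbb EV$ solves this equation with $\chi_k(p)=e^{-(p-a_k)}$.

The entries of $M(\alpha)$ decrease continuously and strictly to zero. By Lemma 2, there are $\alpha>0$ and a positive vector $h$ with $M(\alpha)h=h$. For $\phi_k(p)=h_ke^{\alpha p}$, only ages above $p$ contribute to $\phi-\mathcal T\phi$. Explicitly,
$$(\phi-\mathcal T\phi)_k(p)=e^{-(p-a_k)}\int_0^\infty e^{-(1+\alpha)s}\sum_{k':\,p+s\in I_{k'}}\frac{\lambda_{y'}}2\,h_{k'}e^{\alpha a_{k'}}\,ds .$$
The intervals $I_{k'}$ cover $[0,\infty)$, so the integral lies between two positive constants. Thus $\phi$ and $\mu$ solve the same equation with comparable sources, and
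$$ce^{\alpha p}\le\mu_k(p)\le Ce^{\alpha p}.$$

The second moment $\nu=\mathbb EV^2$ is locally bounded by (11). The variance formula for the Poisson sum (12) gives $\nu\le\mu^2+\mathcal T\nu$, because its coefficients are at most $1$.

Since $M(2\alpha)<M(\alpha)$ entrywise, there is $\beta<1$ with $\mathcal T(he^{2\alpha p})\le\beta he^{2\alpha p}$. Summing the geometric series gives $\nu_k(p)\le Ce^{2\alpha p}$. By Hölder's inequality,
$$\mathbb E\sqrt{V_T}\ge\frac{(\mathbb EV_T)^{3/2}}{(\mathbb EV_T^2)^{1/2}}\ge ce^{\alpha T/2}.\qquad\square$$

### 5.2 Convergence Guarantee

Let $q_j$ and $\bar\sigma_j$ be the averages of $\sigma_ub_u$ and of $\sigma_u$ at the end of cycle $j$. Let $\mathcal F_j$ be the history up to that time.

**Lemma 8.** *For sufficiently large fixed $T$, there are $q_*>0$ and a function $\psi$ such that $q_{j+1}=\psi(q_j)+\zeta_j$, where*
$$|\psi(q)|\ge3\min\{|q|,q_*\},\qquad\mathbb E[\zeta_{j+i}^2\mid\mathcal F_j]\le C\bigl(n^{-1}+\bar\sigma_j^2\bigr)\quad(i\ge0).$$

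*Proof.* **Concentration.** Consider either stage, and condition on the pairs $(\sigma_u,b_u)$ at its start. Let $\pi$ be their empirical law and $q'$ the signed overlap at the end. Let $\Psi(\pi)$ be the expected final value of $\sigma b$ at the root of the candidate tree, when the initial pairs are i.i.d. from $\pi$ and marks are drawn from the labels. We claim that
$$\mathbb E\bigl(q'-\Psi(\pi)\bigr)^2\le C/n.\tag{13}$$

A node's output depends only on its cone. Couple the ball of radius $\lfloor c\log n\rfloor$ around a uniform node to the tree, and couple sampling of the initial pairs with and without replacement. For small $c$, this fails with probability $O(n^{-1/2})$. By (2), the cone leaves the ball with still smaller probability. Thus $\mathbb Eq'=\Psi(\pi)+O(n^{-1/2})$.

For the variance, apply the Efron–Stein inequality. The independent inputs are each node's flips and coins, and each pair's candidates with their uniform acceptance variables.

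- Resampling a node affects only nodes whose cones contain it.
- Resampling a pair changes nothing with probability $1-O(1/n)$. Otherwise it affects only nodes whose cones, computed without that pair, contain one of its endpoints. This set is independent of the pair's input.

By (11), $\operatorname{Var}q'\le C/n$, which proves (13). Coupling the initial pairs on the cone also shows that $\Psi$ is Lipschitz.

**The balance stage.** Suppose the labels are uniform under $\pi$, and let $q=\mathbb E_\pi\sigma b$. If the root $u$ is paired with $v$, its new bit has conditional mean $(b_u-b_v)/2$. The correlations of $\sigma_u(1)$ with $\sigma_u(0)$ and $\sigma_v(0)$ are $e^{-1/2}$ and $\theta_{y_0}e^{-1/2}$. Hence $\Psi(\pi)=\Gamma q$, where
$$\Gamma=\tfrac12e^{-1/2}(1-\theta_{y_0})\Pr(u\text{ is paired})>0 .$$
This constant does not depend on $T$. For general $\pi$ with label mean $\bar\sigma$, the Lipschitz bound gives $\Psi(\pi)=\Gamma q+O(|\bar\sigma|)$.

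The retained bits cancel in pairs. The average bit after this stage therefore has second moment at most $1/n$.

**The propagation stage.** Let $\Psi_2(q)$ be the value of $\Psi$ at the law $\pi_q(\sigma,b)=(1+q\sigma b)/4$. It is odd in $q$. Given the labels, the bits in the cone have density $\prod_w(1+q\sigma_w(0)b_w)$ with respect to fair bits. We may differentiate at $q=0$ by (11), and obtain
$$\Psi_2'(0)=\tfrac12\mathbb E\Bigl[\operatorname{sign}(Z)\sum_wc_wb_w\Bigr]=\tfrac12\mathbb E|Z|\ge\tfrac12\mathbb E\sqrt{V_T/3}.$$
The bits in these expectations are fair. The last step uses Hölder's inequality and $\mathbb E[Z^4\mid\text{tree}]\le3V_T^2$. By Lemma 7, we can fix $T$ so that $\Gamma\Psi_2'(0)\ge4$.

We also need $\Psi_2(q)>0$ for all $q\in(0,1]$. Given the tree, multiply each node's label and bit by the sign of the product of the $\theta$'s on its path from the root. All correlations and all coefficients of $Z$ become nonnegative. A monotone coupling down the tree then shows that the root label and $\operatorname{sign}Z$ have nonnegative correlation. The correlation is strictly positive when the root is isolated, which has positive probability.

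**Composition.** Set $\psi(q)=\Psi_2(\Gamma q)$. This function is continuous, odd, and positive on $(0,1]$, with $\psi'(0)\ge4$. A suitable $q_*$ therefore exists.

Given $\mathcal F_j$, the label mean at any fixed later time has second moment at most $\bar\sigma_j^2+1/n$. The bound on $\zeta$ now follows from (13) for both stages, the bound on the average bit, and the Lipschitz property. □

*Proof of Theorem 3(b).* Fix $\delta>0$, and choose $K_1$ with $2/K_1^2\le\delta$. Call cycle $j$ *calm* if $|\bar\sigma_j|\le K_1/\sqrt n$. Since $\mathbb E\bar\sigma_j^2=1/n$, at least half of any given set of cycles are calm with probability at least $1-\delta$.

Let $K_2$ be a large constant. Given everything before the final coins of cycle $j$, the overlap $q_j$ is an average of independent signs, each with variance at least $3/4$. By the Berry–Esseen theorem, for large $n$ we have $|q_j|\ge K_2/\sqrt n$ with conditional probability at least some $p_0=p_0(K_2)>0$. Choose an even constant $B$ with $(1-p_0)^{B/2}\le\delta$.

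Fix a target cycle $j^*\ge2\log_2n$. Consider the $B$ cycles that end with cycle $j^*-\lceil\log_2n\rceil$. With probability at least $1-2\delta$, one of them is calm and has $|q_j|\ge K_2/\sqrt n$. Let $j$ be the first such cycle, which is a stopping time, and put
$$\epsilon_i=\min\{2^iK_2/\sqrt n,\;q_*\}.$$
By Lemma 8 and Chebyshev's inequality,
$$\Pr\bigl(|\zeta_{j+i}|>\epsilon_i\text{ for some }0\le i<j^*-j\bigm|\mathcal F_j\bigr)\le C(1+K_1^2)\Bigl(\frac1{K_2^2}+\frac{B+\log n}{n}\Bigr).$$
Choose $K_2$ so that this is at most $\delta+o(1)$.

Outside this event, $|q_{j+i}|\ge\epsilon_i$ by induction, because $3\epsilon_i-\epsilon_i\ge\epsilon_{i+1}$. In particular, $|q_{j^*}|\ge q_*$. As $\delta$ was arbitrary, this holds with probability $1-o(1)$, uniformly in $j^*$.

At a time $h\le T+1$ later, the stored predictions have signed overlap with conditional mean $e^{-h/2}q_{j^*}$ and variance at most $1/n$. The theorem follows with $c=\frac12q_*e^{-(T+1)/2}$. □

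## 6 CONSEQUENCES

**Corollary 9.** *Consider the generic T-GNN of [1, Section 2.3] on a drifting stream. Suppose it runs event by event with fixed parameters, fixed depth $D$, and sampling of the $k$ most recent neighbors for fixed $k$. If $\lambda<2$, then $\sup_{t\ge\log n}\mathbb EQ_t\to0$. This holds whether its layers are evaluated exactly or by the push-and-pull scheme of Caerus. If $\lambda>2$, a randomized, time-dependent state update of constant dimension tracks the communities with no aggregation layers.*

*Proof.* The states form a replay network with $R=1$. Take $L=\lfloor\sqrt{\log n}\rfloor$, and consider the nodes within $D$ hops of $u$ in the graph of events from $[t-L,t]$. Their expected number is polynomial in $L$. By Poisson tail bounds, with probability $1-o(1)$ each of them has at least $k$ events in every subinterval of length $L/(D+1)$.

In both evaluation schemes, a neighbor's embedding was computed no earlier than the event through which that neighbor was sampled. Each layer therefore looks back at most $L/(D+1)$ further in time. With probability $1-o(1)$, the output thus equals a read-out of range $L$, and Theorem 3(a) applies.

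For $\lambda>2$, use Reprise with all budgets equal to $1$. All replay ages are then zero. A node needs only its current field, a few bits and a timestamp, and it can handle stage boundaries lazily. □

**Replay versus Depth.** For $3/2<\lambda<2$, paying $k^D$ per query fails at every fixed depth. Replaying each event once, at age $\ln3$, succeeds. The difference is that a replay writes its result back into the state, where later events can use it.

**Table 1: Thresholds and the ages (5) under a uniform budget.**

| Budget $R$ | Threshold for $\lambda$ | Processing ages |
|---|---|---|
| 1 | $2$ | $0$ |
| 2 | $3/2$ | $0,\ \ln3$ |
| 3 | $4/3$ | $0,\ \ln(1+\sqrt3),\ 2\ln(1+\sqrt3)$ |

**Allocating a Budget.** Theorem 3 reduces allocation across features to maximizing (3) for a given total $\sum_yd_yR_y$. Ignoring integrality, the solution is $R_y=\max\{0,\,c|\theta_y|-1\}$ for a suitable $c$.

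**Activity-Driven Refresh.** Suppose that each new event triggers a replay of each endpoint's $k$ most recent events within the horizon. This plan has radius $1$ and cap $2k+1$. By Theorem 4, it fails for $\lambda\le1+1/(16(k+1))$.

## 7 RELATED WORK

**Reuse in GNNs.** VR-GCN [12], GNNAutoScale [13] and Caerus [1] analyze the error that historical embeddings introduce into a given model. Banihashem et al. [14] maintain approximate fixed points of contractive nonlinear propagation under graph updates. Souza et al. [15] study the expressiveness of T-GNNs, including the role of memory and of time-monotone computation trees. Our bounds concern statistical prediction and hold for all update functions within a replay budget.

**Dynamic Block Models.** Ghasemian et al. [4] predict the threshold $c\theta^2=(1-\eta^2)/(1+\eta^2)$ for snapshots of mean degree $c$ and label correlation $\eta$; see also [5]. Setting $c=dh$ and $\eta=e^{-h/2}$, and letting $h\to0$, gives $\lambda=1$. Their algorithms iterate over the whole history without a budget.

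Wu et al. [6] are closest in their concern with limited updates. They study arriving nodes with static labels. They show that bounded-radius streaming algorithms fail without side information, and that with side information streaming belief propagation matches offline belief propagation. To our knowledge, no earlier work determines a threshold as a function of the number of times an edge is processed.

**Gossip Protocols.** Becchetti et al. [10] and Mallmann-Trenn, Musco and Musco [11] recover static communities through pairwise exchanges. Their communication pattern corresponds to $R=1$. Our labels drift, so evidence cannot be accumulated indefinitely.

**Techniques.** The reduction to broadcasts follows [7, 8], and the linear update follows [4, 9]. Lemma 6 is related in spirit to the classical energy analysis of Gauss–Seidel iteration and to potential functions for coupled recursions [16]. The budget inequality, its extension to plans of positive radius, and the schedule that attains it are the contributions of this paper.

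## 8 CONCLUSION

For two symmetric drifting communities and oblivious bounded-horizon plans, the best use of $r$ processings recovers exactly the fraction $r/(r+1)$ of an interaction's signal. Wider states and read-outs of depth $(\log n)^a$, with $a<1$, do not improve the resulting threshold. Causal scheduling of fixed radius does not change the order $1/R$ of the gap.

We do not treat the critical case $\Lambda=1$, plans that depend on state values, global planners such as the MRD policy of [1], or parameters trained during the stream. Reprise uses the model parameters, and we have neither optimized its overlap constant nor evaluated it experimentally.
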